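# Convergence Rates of Learning Algorithms for the Verification of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based verification of a Markov decision process (MDP) updates upper and lower bounds along sampled episodes, in the hope of ignoring most of the state space. Brázdil et al. proved this approach correct for unbounded reachability. They give no rate under complete information, and a bound exponential in the total number of states under limited information.

We show that in both settings the number of episodes is governed by the size $k$ of the smallest set of states that certifies the answer with error $\varepsilon/2$. It depends neither on the size of the MDP, which may be infinite, nor on its mixing time. With complete information, bounded real-time dynamic programming needs $O(k\log(1/\varepsilon))$ episodes, and this is tight. For threshold queries, its number of Bellman updates is also within a square, up to logarithms, of the best possible update schedule. With limited information, a model-free variant of delayed Q-learning needs a number of episodes polynomial in $k$, $1/p_{\min}$ and $1/\varepsilon$. Both episode bounds hold with arbitrary end components, and neither algorithm is told $k$.

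## 1 Introduction

Markov decision processes describe systems that combine probabilistic and nondeterministic behaviour. Their basic verification problem is to bound the maximal probability of reaching a set of target states. The main obstacle is size: a short model description can generate more states than fit into memory. Yet most of these states often have almost no influence on the answer.

Brázdil et al. [4] exploit this with learning algorithms. These sample an *episode* from the initial state, improve bounds along it, and repeat until the bounds in the initial state are $\varepsilon$-close. On some models this saves orders of magnitude. The guarantees in [4], however, are fully compatible with exploring everything, and the authors describe the convergence rate as unknown and hard to analyse. We address the question behind their framework: *if a small part of the MDP suffices to settle the query, does learning find it quickly?*

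**Complete Information.** An *$\varepsilon$-core* [13] is a set of states that every strategy leaves with probability below $\varepsilon$. Let $k$ be the size of the smallest $\varepsilon/2$-core. We prove that bounded real-time dynamic programming (BRTDP) [17], with its original sampling rule, terminates after at most

$$8k\,\bigl(1+\ln(4/\varepsilon)\bigr)$$

episodes in expectation. Each episode explores at most one new state.

For Markov chains, and for threshold queries on MDPs, the same bound holds when $k$ is the number of states explored by *any* sound algorithm with parameter $\varepsilon/2$, even one tailored to the model. For these problems we also compare individual updates. If some sequence of $t$ Bellman updates achieves $\varepsilon/2$, then BRTDP achieves $\varepsilon$ with $O(t^2\log^2(1/\varepsilon))$ updates.

**Limited Information.** Now suppose that the system can only be simulated from its initial state, and that we know a lower bound $q$ on its transition probabilities. The delayed Q-learning (DQL) algorithm of [4] is *model-free*: it stores a fixed number of values per action. It can need $q^{-2|S|}$ episodes, even on trivial models. We give a model-free algorithm that needs

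$$O\!\left(\frac{k^3}{q^4\varepsilon^3}\Bigl(k\log\frac1q+\log\frac1{\varepsilon\delta}\Bigr)\right)$$

episodes, with error probability $\delta$. It keeps bounds for $O(k)$ states and requires no bound on $|S|$.

These episode bounds do not limit the length of an episode. On some models exponentially many steps are unavoidable (Example 4.6).

**Proof Outline.** Both proofs fix a small certifying set $K$, unknown to the algorithm, and charge each episode for the progress it makes inside $K$.

BRTDP samples successors in proportion to the gap between their bounds. The likelihood ratio of an episode then telescopes. Hence an episode either leaves $K$, which its bias can make only moderately likely, or shrinks the gaps in $K$ by a constant *relative* amount in total. Each gap can absorb only $O(\log(1/\varepsilon))$ such progress.

DQL adds a fixed safety margin to every update, and these margins accumulate along an episode. We instead use a margin proportional to the spread of the successor values. We then pass the bounds through a convex function with a small kink at the current bound of each state of $K$. The kink at the current state pays for the margin of the current step. The function has only $k$ kinks, so the total distortion does not grow with the length of the episode.

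### 1.1 Related Work

BRTDP is due to McMahan, Likhachev and Gordon [17]. The treatment of end components is from [4] and, independently, Haddad and Monmege [11]. Křetínský and Meggendorfer [13] introduced cores and observed experimentally that BRTDP tends to explore one. They showed that minimising cores is NP-hard and gave a learning procedure without a size guarantee. Minimising witnessing subsystems is NP-hard already for acyclic Markov chains [10].

For related algorithms, Bonet and Geffner [2] and Efroni et al. [8] bound the number of episodes by the total *additive* change of the values. The latter obtain $O(|S|H^2/\varepsilon)$ suboptimal episodes for horizon $H$. Our charging argument is a multiplicative and localised counterpart of theirs. Instance-dependent bounds for planning in discounted trees appear in [5]. Telescoping likelihood ratios are standard in importance sampling, where Kollman et al. [12] proved exponential convergence of an adaptive scheme on Markov chains. Growing a set at the exit points of random walks is the mechanism of internal diffusion limited aggregation [15]. We know of no earlier rate for BRTDP on unbounded reachability.

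**Statistical Methods.** DQL originates in [20]. Later probably approximately correct (PAC) methods for reachability estimate the transition probabilities [1, 14, 18]. The polynomial bounds of [9, 21] involve the whole state space and a mixing or distance parameter. The recent model-free algorithm of Chang and Bansal [6] has an asymptotic guarantee and excludes nontrivial end components. Horizon-free episode bounds are known in finite-horizon reinforcement learning [16, 23], but those algorithms learn a model and depend on $|S|$.

Stability of values under relative perturbations of probabilities is known [7, 19]. Our Lemma 5.3 can be read as a version for a value function that is still being learned. Its kinks follow the idea of Tanaka's formula. Our update has the form used for contamination models in robust Q-learning [22], and our visit counters follow R-max [3].

### 1.2 Contributions and Structure

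Section 2 introduces notation and certificates.

- Section 3 proves the rate of BRTDP without end components and compares it with arbitrary update schedules. Section 4 treats general MDPs.
- Section 5 presents and analyses the model-free algorithm.

Section 6 concludes. Appendix A contains a standard martingale estimate.

## 2 Preliminaries

### 2.1 Markov Systems

An MDP $\mathcal M=(S,Act,Av,\Delta)$ has a countable set of states $S$ and an initial state $\hat s$. Each state $s$ has a finite, non-empty set of actions $Av(s)$. Each action $a$ belongs to exactly one state and has a finitely supported successor distribution $\Delta(a)$. For $f:S\to\mathbb R$ we write

$$\Delta(a)\langle f\rangle=\sum_{s'}\Delta(a,s')f(s'),\qquad \operatorname{top}_a f=\max\{f(s')\mid \Delta(a,s')>0\}.$$

A Markov chain has one action per state. Strategies $\pi$ may use memory and randomisation.

An *end component* (EC) is a pair $(R,B)$ of a finite set of states and a non-empty set of their actions, such that all successors of actions in $B$ lie in $R$ and $B$ strongly connects $R$. The union of overlapping ECs is an EC.

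### 2.2 Reachability and Certificates

We fix disjoint sets $T$ of *targets* and $Z$ of *known sinks*, either of which may be empty. Their states are absorbing and are recognised when seen. All other states, including $\hat s$, are *inner*. The value $V(s)=\sup_\pi\Pr_s^\pi[\Diamond T]$ satisfies $V(s)=\max_{a\in Av(s)}\Delta(a)\langle V\rangle$ on inner states. In a finite MDP it is attained by a memoryless deterministic strategy [24].

Let $\varepsilon\in(0,1]$. We treat two tasks together.

- In *interval mode*, we want $l\le V(\hat s)\le u$ with $u-l<\varepsilon$.
- In *threshold mode*, we want to prove $V(\hat s)<\varepsilon$. This is the same task with $l=0$. If the claim is false, the algorithms need not terminate.

The initial upper bound $\mathsf{Up}_0$ is $0$ on $Z$ and $1$ elsewhere. The initial lower bound $\mathsf{Lo}_0$ is $1$ on $T$ in interval mode, and $0$ in all other cases. This initialisation is the only difference between the modes. The *gap* is $G=\mathsf{Up}-\mathsf{Lo}$, with initial value $G_0$.

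**Definition 2.1.** For a finite set $K$ of inner states, let $\mathsf{Exit}(K)$ be the event of visiting an inner state outside $K$. Put

$$w_K(s)=\begin{cases}\sup_\pi\Pr_s^\pi[\mathsf{Exit}(K)]&\text{in interval mode,}\\ \sup_\pi\Pr_s^\pi[\mathsf{Exit}(K)\cup\Diamond T]&\text{in threshold mode.}\end{cases}$$

We call $K$ an *$\varepsilon$-certificate* if $w_K(\hat s)<\varepsilon$. The smallest size of an $\varepsilon$-certificate is denoted by $k^*(\varepsilon)$.

In interval mode, certificates are the cores of [13], with targets and sinks not counted. In both modes,

$$w_K=G_0\ \text{ outside }K,\qquad w_K(s)\ge\Delta(a)\langle w_K\rangle\ \text{ for inner }s\text{ and }a\in Av(s).\tag{1}$$

### 2.3 Exploration Algorithms

Under complete information, an algorithm accesses the MDP by *exploring* inner states, which reveals their actions and distributions. It is *sound* if no execution, on any MDP, returns a wrong answer.

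For a set $C$ of explored states, let $\mathcal M_C^+$ and $\mathcal M_C^-$ be obtained by sending every inner state outside $C$ directly to a fresh target or a fresh sink, respectively. Let $U(C)$ and $L(C)$ be their values in $\hat s$. Then $L(C)\le V(\hat s)\le U(C)$.

**Lemma 2.2.** *If a sound algorithm returns $(l,u)$ after exploring $C$, then $l\le L(C)$ and $U(C)\le u$. Consequently, in threshold mode, and on Markov chains in interval mode, it explores at least $k^*(\varepsilon)$ states.*

*Proof.* The same execution is possible on $\mathcal M_C^+$ and $\mathcal M_C^-$, which gives the inequalities. In threshold mode $w_C(\hat s)=U(C)$. On a Markov chain in interval mode $w_C(\hat s)=U(C)-L(C)$. In both cases $C$ is an $\varepsilon$-certificate. ∎

## 3 Complete Information – MDP without End Components

### 3.1 The BRTDP Algorithm

Algorithm 1 takes a parameter $\beta\in(0,\frac12)$ and a fixed sequence of length limits $H_1,H_2,\dots$ In this section the limits are finite and $A(s)=Av(s)$.

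> **Algorithm 1: BRTDP.**
> Start with $\mathsf{Up}=\mathsf{Up}_0$ and $\mathsf{Lo}=\mathsf{Lo}_0$. For episodes $e=1,2,\dots$:
>
> 1. If $G(\hat s)<\varepsilon$, return $(\mathsf{Lo}(\hat s),\mathsf{Up}(\hat s))$.
> 2. Set $s\gets\hat s$ and $\theta\gets\beta\,G(\hat s)$.
> 3. While $s$ is inner, and at most $H_e$ times, perform a *step*:
>    - Explore $s$ if it is new.
>    - Choose $a\in A(s)$ maximising $\Delta(a)\langle\mathsf{Up}\rangle$.
>    - *Bellman update:* set $\mathsf{Up}(s)\gets\min\{\mathsf{Up}(s),\Delta(a)\langle\mathsf{Up}\rangle\}$ and $\mathsf{Lo}(s)\gets\max\{\mathsf{Lo}(s),\max_{b\in A(s)}\Delta(b)\langle\mathsf{Lo}\rangle\}$.
>    - If $s$ was new, or if now $\Delta(a)\langle G\rangle\le\theta$, end the episode.
>    - Otherwise move to $s'$ with probability $\Delta(a,s')G(s')/\Delta(a)\langle G\rangle$.

By the Bellman equation, $\mathsf{Lo}\le V\le\mathsf{Up}$ holds throughout. The algorithm is therefore sound, and $G$ is non-negative and non-increasing.

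To account for the length limits, put $w_{K,0}=G_0$ and

$$w_{K,h+1}(s)=\begin{cases}\max_{a\in Av(s)}\Delta(a)\langle w_{K,h}\rangle&s\in K,\\ G_0(s)&s\notin K.\end{cases}$$

These functions are non-increasing in $h$. In threshold mode, $w_{K,h}$ is the upper bound after $h$ sweeps of value iteration over $K$. If $K$ contains no EC, all strategies leave $K$ at a uniform geometric rate, so $w_{K,h}\to w_K$. This is the only role of EC-freeness in this section.

### 3.2 Proof of Convergence

Fix a set $K$ of $k$ inner states. A step at $s$ is *counted* if $s\in K$, $G(s)>\theta$ before the update, and all earlier steps of the episode were counted.

Write $G$ and $G'$ for the gaps before and after a counted step. Its *factor* is $y=0$ if $s$ was new, and $y=(G'(s)/G(s))^2$ otherwise. The *progress* of an episode is $X=1-\prod y\in[0,1]$, where the product ranges over its counted steps.

**Lemma 3.1.** *In every execution, the total progress is at most $\Phi=2k\bigl(1+\ln\frac1{\beta\varepsilon}\bigr)$.*

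*Proof.* Since $1-\prod y\le\sum(1-y)$, it suffices to bound $\sum(1-y)$ over the counted steps at a fixed $s\in K$. The step exploring $s$ contributes at most $1$.

Every counted step starts with $G(s)>\theta\ge\beta\varepsilon$. So at most one ends with $G'(s)\le\beta\varepsilon$, and it contributes at most $1$. Each remaining step contributes $1-y\le2\ln(G(s)/G'(s))$. As $G(s)$ never increases, these terms sum to at most $2\ln\frac1{\beta\varepsilon}$. ∎

**Lemma 3.2.** *A counted step at $s$ with action $a$ satisfies $y\,G(s)\le\Delta(a)\langle G'\rangle$.*

*Proof.* The new upper bound at $s$ is at most $\Delta(a)\langle\mathsf{Up}\rangle$, and the new lower bound is at least $\Delta(a)\langle\mathsf{Lo}\rangle$. So every step satisfies

$$G'(s)\le\Delta(a)\langle G\rangle.\tag{2}$$

Let $x=G'(s)/G(s)\le1$. Only the gap of $s$ changes, so $G'\ge xG$ everywhere. Hence $\Delta(a)\langle G'\rangle\ge x\,\Delta(a)\langle G\rangle\ge xG'(s)=x^2G(s)\ge y\,G(s)$. ∎

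**Lemma 3.3.** *Suppose $w_{K,H}(\hat s)\le(1-2\beta)\varepsilon$. Conditioned on the past, every executed episode with $H_e\ge H$ has expected progress at least $\beta$.*

*Proof.* Consider a moment at which the episode is in state $s$, all its earlier steps were counted, and at least $h$ further steps are allowed. Let $Y_h$ be the product of the factors of the counted steps among the next $h$. We show by induction on $h$ that, conditioned on the past,

$$G(s)\,\mathbb E[Y_h]\le w_{K,h}(s)+\theta.\tag{3}$$

If $h=0$ or $s\notin K$, then $G(s)\le G_0(s)=w_{K,h}(s)$. If $G(s)\le\theta$, the claim is immediate. Otherwise the next step is counted. If $s$ is new, then $Y_h=0$.

In the remaining case put $d=\Delta(a)\langle G'\rangle$. If $d\le\theta$, the episode ends, and $G(s)Y_h=y\,G(s)\le\theta$ by Lemma 3.2. If $d>\theta$, then Lemma 3.2 and the induction hypothesis give

$$\begin{aligned}G(s)\,\mathbb E[Y_h]&=\frac{y\,G(s)}{d}\sum_{s':\,G'(s')>0}\Delta(a,s')\,G'(s')\,\mathbb E[Y_{h-1}\mid s']\\&\le\sum_{s'}\Delta(a,s')\bigl(w_{K,h-1}(s')+\theta\bigr)\ \le\ w_{K,h}(s)+\theta.\end{aligned}$$

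This proves (3). At the start of the episode we have $G(\hat s)\ge\varepsilon$ and $\theta=\beta G(\hat s)$. Thus $\mathbb E[Y_H]\le(1-2\beta)+\beta$. Since $X\ge1-Y_H$, the claim follows. ∎

**Theorem 3.4.** *Suppose $|K|=k$ and $w_{K,H}(\hat s)\le(1-2\beta)\varepsilon$. Let $N$ be the number of episodes with $H_e\ge H$ that Algorithm 1 executes. Then $\mathbb E[N]\le\Phi/\beta$. With probability at least $1-\delta$, we have $N\le\frac2\beta\bigl(\Phi+\ln\frac1\delta\bigr)$.*

*Proof.* Combine Lemmas 3.1 and 3.3 with Lemma A.1(a). ∎

**Remark 3.5.** The original BRTDP [17] continues past new states and repeats its updates in reverse order after each episode. Neither feature affects these proofs. Stopping at a new state only serves to bound the number of explored states by the number of episodes.

### 3.3 Relation to Asynchronous Value Iteration

With $H_e=H$ and $\beta=\frac14$, Theorem 3.4 gives $O(kH\log(2/\varepsilon))$ expected updates. Up to the logarithm, this is the cost of the $H$ sweeps one would perform if $K$ were known.

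The template of [4] allows many other update heuristics. The next result compares BRTDP with all of them at once.

**Corollary 3.6.** *Consider threshold mode, or a Markov chain in interval mode. Suppose some sequence of $t$ Bellman updates, starting from the initial bounds, yields $G(\hat s)\le\varepsilon/2$. Then Algorithm 1 with $\beta=\frac14$ and $H_e=e$ terminates, with probability at least $1-\delta$, within $O\bigl((t\log\frac2\varepsilon+\log\frac1\delta)^2\bigr)$ Bellman updates.*

*Proof.* Let $K$ be the set of states updated by the sequence, so $|K|\le t$. On inner states, the inequalities $\mathsf{Up}(s)\ge\max_a\Delta(a)\langle\mathsf{Up}\rangle$ and $\mathsf{Lo}(s)\le\max_a\Delta(a)\langle\mathsf{Lo}\rangle$ hold initially and are preserved by updates. In both cases considered, an update therefore sets $G(s)$ to $\max_a\Delta(a)\langle G\rangle$.

Since $w_{K,j}$ is non-increasing in $j$, induction gives $G\ge w_{K,j}$ after $j$ updates. Hence $w_{K,t}(\hat s)\le\varepsilon/2$. By Theorem 3.4, with probability at least $1-\delta$ the algorithm runs at most $N'=t+8(\Phi+\ln\frac1\delta)$ episodes. Each has at most $N'$ steps. ∎

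## 4 Complete Information – General Case

### 4.1 Collapsing End Components

Inside an EC, upper bounds can support each other forever. Following [4, 11], we treat an explored EC as a single state.

Let $C$ be the set of explored states, and consider the ECs that are maximal among those contained in $C$. If $s$ lies in such an EC $(R,B)$, put

$$A(s)=\Bigl(\bigcup_{r\in R}Av(r)\setminus B\Bigr)\cup\{\mathrm{rem}\},$$

where $\mathrm{rem}$ leads to a fresh sink. Otherwise put $A(s)=Av(s)$. The *general BRTDP algorithm* is Algorithm 1 with these action sets, recomputed whenever a state is explored, and with $H_e=\infty$.

**Lemma 4.1.** *For explored $s$ we have $V(s)=\max_{a\in A(s)}\Delta(a)\langle V\rangle$. Moreover, $w_K(s)\ge\Delta(a)\langle w_K\rangle$ for every $K$ and every $a\in A(s)$.*

*Proof.* It suffices to consider $s$ in an EC $(R,B)$ as above. Let $f$ be $V$ or $w_K$. Then $f(r)\ge\Delta(a)\langle f\rangle$ for $r\in R$ and $a\in Av(r)$. The states minimising $f$ on $R$ are therefore closed under $B$, so $f$ is constant on $R$. This gives $f(s)\ge\Delta(a)\langle f\rangle$ for $a\in A(s)$.

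Conversely, a path from $s$ to $T$ must use an action outside $B$. Conditioning on the first such action gives $V(s)\le\max_{a\in A(s)}\Delta(a)\langle V\rangle$. ∎

In particular, the general algorithm is sound.

### 4.2 Proof of Convergence

**Lemma 4.2.** *Almost surely, every episode is finite.*

*Proof.* An infinite episode stays in the finite set $C$, and the action sets do not change during it. Let $G_\infty$ be the limit of the gaps, and let $I$ be the set of states visited infinitely often. For each $s\in I$, choose an action $a_s$ used infinitely often at $s$. By (2), and since the episode never ends,

$$G_\infty(s)\le\Delta(a_s)\langle G_\infty\rangle\qquad\text{and}\qquad\Delta(a_s)\langle G_\infty\rangle\ge\theta>0.$$

Whenever $a_s$ is used, a successor $s'$ is drawn with probability at least $\Delta(a_s,s')G_\infty(s')$. By the conditional Borel–Cantelli lemma, outside a null set every successor with $G_\infty(s')>0$ belongs to $I$.

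It follows that $g=\max_I G_\infty$ is positive. It also follows that $I^*=\{s\in I\mid G_\infty(s)=g\}$ is closed under the actions $a_s$, since an average of numbers that are at most $g$ can be at least $g$ only if all of them equal $g$.

Take a bottom strongly connected component of $I^*$ under these actions, and add the maximal explored ECs that it meets. The result is an EC contained in $C$ that uses the actions $a_s$. By the definition of $A(s)$, these actions belong to no such EC, a contradiction. ∎

**Theorem 4.3.** *Let $k=k^*((1-2\beta)\varepsilon)$ be finite. The general BRTDP algorithm is sound, and its number $N$ of episodes satisfies both bounds of Theorem 3.4. It explores at most $N$ states. In particular, for $\beta=\frac14$,*

$$\mathbb E[N]\le8\,k^*(\varepsilon/2)\,\bigl(1+\ln(4/\varepsilon)\bigr).$$

*Proof.* Let $K$ be a smallest $(1-2\beta)\varepsilon$-certificate. Lemmas 3.1 and 3.2 hold unchanged.

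In the proof of Lemma 3.3, replace $w_{K,h}$ by $w_K$. Redefine $Y_h$ as the product of all remaining factors if fewer than $h$ further steps are counted, and as $0$ otherwise. The case $h=0$ is now trivial. The case $s\notin K$ follows from (1), and the inductive step follows from Lemma 4.1. Hence $\mathbb E[Y_h]\le1-\beta$ at the start of each episode, for every $h$.

By Lemma 4.2, $Y_h$ increases to $1-X$ almost surely. Thus $\mathbb E[X]\ge\beta$, and Lemma A.1(a) applies. ∎

### 4.3 Optimality

By Lemma 2.2, in threshold mode and on Markov chains, every sound algorithm with parameter $\varepsilon/2$ explores at least $k^*(\varepsilon/2)$ states. BRTDP with parameter $\varepsilon$ is thus within a logarithmic factor of all of them, on every instance.

For intervals on MDPs, a comparison with all sound algorithms is possible when inner states have values bounded away from $1$.

**Corollary 4.4.** *Suppose $V\le1-c$ on inner states for some $c>0$, and some sound algorithm returns an interval of width below $c\varepsilon/2$ after exploring $k$ states. Run the general BRTDP algorithm in threshold mode with $\beta=c\varepsilon/4$, but stop when the explored set satisfies $U(C)-L(C)<\varepsilon$. The expected number of episodes is $O\bigl(\frac{k}{c\varepsilon}\log\frac2{c\varepsilon}\bigr)$.*

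*Proof.* Put $\varepsilon'=V(\hat s)+c\varepsilon\le1$. By Lemma 2.2, the set $K$ explored by the other algorithm satisfies $U(K)<V(\hat s)+c\varepsilon/2\le(1-2\beta)\varepsilon'$.

The precision enters Algorithm 1 only through its stopping test. So Theorem 4.3 bounds, as claimed, the number of episodes until $\mathsf{Up}(\hat s)<\varepsilon'$. At that point $U(C)<\varepsilon'$ by Lemma 2.2.

After leaving $C$ through an inner state, a strategy reaches $T$ with probability at most $1-c$. Hence $V(\hat s)\le cL(C)+(1-c)U(C)$. This gives $c\,(U(C)-L(C))\le U(C)-V(\hat s)<c\varepsilon$. ∎

**Example 4.5.** None of the qualifications above can simply be dropped.

- *The logarithm.* Let $\hat s$ have $k$ actions, leading to $s_1,\dots,s_k$. Each $s_i$ loops with probability $\frac12$ and otherwise enters a sink. In threshold mode with $\beta=\frac14$, an episode updates only one $s_i$. Because $\theta\ge\mathsf{Up}(s_i)/4$, it lowers that bound by a factor of at most $4$. At least $k\log_4(1/\varepsilon)$ episodes are needed, so Theorem 4.3 is tight for this algorithm.
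- *The slack in the precision.* Let $\hat s$ move to each of $r$ states with probability $\varepsilon/r$, and otherwise to a sink. A random one of these states leads to a sink, and the others lead to a target. In threshold mode $k^*(\varepsilon)=2$, but every sound algorithm explores at least $r/2$ states in expectation.
- *The assumption in Corollary 4.4.* Take a binary tree of choices of depth $d$, in which one random leaf leads to a target and the others lead to a sink. Some $d+1$ states prove that the value is $1$. Every sound algorithm needs $\Omega(2^d)$ expected explorations to return an interval of width below $1$.

**Example 4.6.** Consider a chain $s_1,\dots,s_k$ in which each $s_i$ with $i<k$ advances with probability $\frac12$ and otherwise returns to $s_1$. The state $s_k$ leads either to a target or to a sink. A simulation needs $2^{\Omega(k)}$ steps to find out which. By the proof of Corollary 3.6, every schedule also needs $2^{\Omega(k)}$ Bellman updates to halve the gap. Thus no polynomial in $k$ bounds the number of *steps* in general.

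## 5 Limited Information

### 5.1 Definition of Limited Information

The algorithm can reset the system to $\hat s$, observe the current state and its actions, recognise $T$ and $Z$, and play an action. As in [4], it knows a number $q>0$ such that $q\le\Delta(a,s')/|Av(s)|$ whenever $a\in Av(s)$ and $\Delta(a,s')>0$.

Each state then has at most $1/q$ transitions in total, each of probability at least $q$. We may assume that $1/q$ is an integer and at least $2$. No bound on the number of states or actions is given.

### 5.2 The DQL Algorithm

The algorithm runs in *stages* $k=1,2,4,\dots$, where $k$ is a guess for the certificate size. Given $\delta\in(0,1)$, stage $k$ uses the following constants.

| Constant | Role |
|---|---|
| $\zeta=\varepsilon/40$ | error unit |
| $\eta=\zeta q/(4k)$ | weight of the extreme sample |
| $n=250k$ | maximal number of admitted states |
| $\gamma=1-\zeta q^n/n$ | discount applied to upper bounds |
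| $H=\lceil1/(\zeta(1-\gamma))\rceil$ | length limit, so that $\gamma^H\le\zeta$ |
| $\xi=1/\lceil H/\zeta\rceil$ | rounding unit |
| $J=\lceil240k/\varepsilon\rceil$ | auxiliary constant |
| $m=\bigl\lceil\frac3{q\eta^2}\ln\frac{8nkJH}{q^2\delta}\bigr\rceil$ | update delay |
| $M=m/q$ | visits before a state is admitted |
| $N=JM$ | maximal number of episodes |

Every action has bounds, initially $\mathsf{Up}(a)=1$ and $\mathsf{Lo}(a)=0$. For inner $s$ we put $\mathsf{Up}(s)=\max_{a\in Av(s)}\mathsf{Up}(a)$ and $\mathsf{Lo}(s)=\max_{a\in Av(s)}\mathsf{Lo}(a)$. Targets and sinks keep their initial bounds.

Each action also collects a *batch* of observations. It stores only their number, the sum and maximum of the observed upper bounds, and the sum and minimum of the observed lower bounds. Only the actions of *admitted* states, which form the set $C$, need storage.

> **Algorithm 2: stage $k$ of DQL.**
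> Reset all variables and set $C=\emptyset$. While $|C|<n$, and at most $N$ times:
>
> 1. If $\mathsf{Up}(\hat s)+\zeta-\mathsf{Lo}(\hat s)<\varepsilon$, return $(\mathsf{Lo}(\hat s),\mathsf{Up}(\hat s)+\zeta)$.
> 2. Start an episode in $s=\hat s$. While $s\in C$, and at most $H$ times:
>    - Play $a\in Av(s)$ maximising $\mathsf{Up}(a)$, and observe $s'$.
>    - Add $\mathsf{Up}(s')$ and $\mathsf{Lo}(s')$ to the batch of $a$.
>    - If the batch has $m$ entries $(u_i,l_i)$, compute
>      $$u=\gamma\Bigl(\tfrac{1-\eta}{m}\textstyle\sum_iu_i+\eta\max_iu_i\Bigr),\qquad l=\tfrac{1-\eta}{m}\textstyle\sum_il_i+\eta\min_il_i.$$
>      Round $u$ up and $l$ down to multiples of $\xi$. Set $\mathsf{Up}(a)\gets\min\{\mathsf{Up}(a),u\}$ and $\mathsf{Lo}(a)\gets\max\{\mathsf{Lo}(a),l\}$, and empty the batch.
>    - Set $s\gets s'$.
> 3. If $s$ is inner and not in $C$, increase its counter. When the counter reaches $M$, add $s$ to $C$.

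The algorithm never identifies end components. The discount removes their effect on the upper bounds. It has to be exponentially close to $1$, which is affordable because $H$ enters the number of episodes only through a logarithm.

### 5.3 Proof of Correctness

Call a completed batch of $a$ *accurate* if its empirical successor distribution $\hat p$ satisfies $(1-\eta)\Delta(a)\le\hat p\le(1+\eta)\Delta(a)$ pointwise. The distribution $\hat p$ occurs only in the analysis. Put

$$\Gamma_af=(1-2\eta)\,\Delta(a)\langle f\rangle+2\eta\operatorname{top}_af.$$

**Lemma 5.1.** *With probability at least $1-\delta/2$, all batches of all stages are accurate. An accurate batch contains every successor of $a$, and for every $f$,*

$$\Delta(a)\langle f\rangle\ \le\ (1-\eta)\,\hat p\langle f\rangle+\eta\operatorname{top}_af\ \le\ \Gamma_af.\tag{4}$$

*Proof.* When a state is admitted, we may draw an independent sequence of successors in advance for each of its actions. In stage $k$, the admitted states have at most $n/q$ transitions. Each action completes at most $NH/m=JH/q$ batches.

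By the multiplicative Chernoff bound, a given transition violates accuracy in a given batch with probability at most $2\exp(-mq\eta^2/3)$. The failure probability of stage $k$ is therefore at most $\delta/(4k)$. These probabilities sum to $\delta/2$.

An accurate batch has $\hat p>0$ on the support of $\Delta(a)$, and it satisfies $(1-2\eta)\Delta(a)\le(1-\eta)\hat p\le\Delta(a)$. Apply these three measures to the function $\operatorname{top}_af-f$, which is non-negative on that support, and subtract from $\operatorname{top}_af$. This gives (4). ∎

**Lemma 5.2.** *If all batches are accurate, then $\mathsf{Lo}(\hat s)\le V(\hat s)\le\mathsf{Up}(\hat s)+\zeta$ at all times.*

*Proof.* The first inequality of (4), applied to $1-V$, shows by induction over the updates that $\mathsf{Lo}(a)\le\Delta(a)\langle V\rangle$. Hence $\mathsf{Lo}\le V$.

Fix a time, and let $C$ be the admitted set at that time. Let $D$ consist of $T$ and the inner states outside $C$. Let $W$ be the discounted value, defined by $W=1$ on $D$, $W=0$ on $Z$, and $W(s)=\gamma\max_a\Delta(a)\langle W\rangle$ on $C$. By (4) and induction over the earlier updates of the stage, $\mathsf{Up}(a)\ge\gamma\Delta(a)\langle W\rangle$ for the actions of $C$. Hence $\mathsf{Up}\ge W$.

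Take a memoryless deterministic strategy on $C$ that maximises the probability of reaching $D$, and let $\tau$ be the hitting time of $D$. Then $\Pr[\tau<\infty]\ge V(\hat s)$. From every state that can reach $D$ under this strategy, $D$ is reached within $n$ steps with probability at least $q^n$. So $\mathbb E[\tau\,;\tau<\infty]\le nq^{-n}$. Therefore

$$W(\hat s)\ge\mathbb E[\gamma^\tau;\tau<\infty]\ge\Pr[\tau<\infty]-(1-\gamma)\,nq^{-n}\ge V(\hat s)-\zeta.\qquad∎$$

The next lemma is the central step. It shows that the optimism in (4) does not accumulate along an episode.

Fix a stage $k$ and a set $K$ of at most $k$ inner states. Let $s_0,a_0,s_1,\dots$ be an episode. Expectations are conditioned on everything before it.

**Lemma 5.3.** *Let $f_t:S\to[0,1]$ be determined by the history up to $s_t$. Suppose $f_{t+1}\le f_t$, with equality except possibly at $s_t$. Let $\alpha\in(0,1]$ and put*

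$$\rho_t=\bigl(f_t(s_t)-\alpha\Gamma_{a_t}f_t-\xi\bigr)^+,\qquad d_t=f_t(s_t)-f_{t+1}(s_t).$$

*If $\sigma\le H$ is a stopping time within the episode such that $s_t\in K$ for all $t<\sigma$, then*

$$f_0(s_0)\le\mathbb E\bigl[\alpha^\sigma f_\sigma(s_\sigma)\bigr]+2\,\mathbb E\Bigl[\sum_{t<\sigma}(\rho_t+d_t)\Bigr]+3\zeta.$$

*Proof.* Put $\kappa=\zeta/k$, so that $\kappa q=4\eta$. Define

$$\varphi_t(x)=x+\kappa\sum_{s\in K}\bigl(x-f_t(s)\bigr)^+.$$

This function is convex, vanishes at $0$, and has slopes in $[1,1+\zeta]$. For $x\in[0,1]$ we thus have

$$x\le\varphi_t(x)\le x+\zeta,\qquad\varphi_t(\alpha x)\le\alpha\varphi_t(x),\qquad\varphi_t(x)\le\varphi_{t+1}(x).\tag{5}$$

The last inequality holds because the kinks only move down.

Fix $t<\sigma$ and condition on the history up to $a_t$. Put $x=f_t(s_t)$, $Y=\alpha f_t(s_{t+1})$ and $z=(\alpha\operatorname{top}_{a_t}f_t-x)^+$. The definition of $\rho_t$ gives

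$$(1-2\eta)\,\mathbb E[Y-x]\ge-2\eta z-\rho_t-\xi.$$

The successor with the largest value has probability at least $q$, so $\mathbb E[(Y-x)^+]\ge qz$.

Since $s_t\in K$, one summand of $\varphi_t$ is $\kappa(\,\cdot-x)^+$. The rest of $\varphi_t$ is convex, with a subgradient $\lambda\in[1,1+\zeta]$ at $x$. Hence

$$\varphi_t(Y)\ge\varphi_t(x)+\lambda(Y-x)+\kappa(Y-x)^+.$$

Using $\lambda/(1-2\eta)\le2$, we obtain

$$\mathbb E[\varphi_t(Y)]\ge\varphi_t(x)+(\kappa q-4\eta)z-2(\rho_t+\xi)=\varphi_t(x)-2(\rho_t+\xi).$$

Next, $f_{t+1}(s_{t+1})\ge f_t(s_{t+1})-d_t$. By (5) and the bound on the slopes,

$$\alpha\,\varphi_{t+1}\bigl(f_{t+1}(s_{t+1})\bigr)\ge\alpha\,\varphi_t\bigl(f_t(s_{t+1})\bigr)-2d_t\ge\varphi_t(Y)-2d_t.$$

Consequently $\alpha^t\varphi_t(f_t(s_t))+2\sum_{i<t}(\rho_i+d_i+\xi)$ is a submartingale up to time $\sigma$. Optional stopping, the first part of (5), and $\xi H\le\zeta$ give the claim. ∎

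We apply Lemma 5.3 twice: to $f=\mathsf{Up}$ with $\alpha=\gamma$, and to $f=1-\mathsf{Lo}$ with $\alpha=1$. In both cases $f_t$ is taken before the update of step $t$. Let $r_t\in[0,4]$ be the sum of the two terms $\rho_t+d_t$.

Let $\sigma$ be the first time $t$ at which $s_t\notin K\cap C$, or $t=H$, or $\sum_{i<t}r_i\ge1$. The *progress* of the episode is

$$Q=\sum_{t<\sigma}r_t+\mathbf 1[s_\sigma\in K\setminus C]\ \in[0,6].$$

**Lemma 5.4.** *If $K$ is an $\varepsilon/2$-certificate, then every executed episode has $\mathbb E[Q]\ge\varepsilon/10$.*

*Proof.* Adding the two applications of Lemma 5.3 gives, for the gap at the start of the episode,

$$G(\hat s)\le\mathbb E\bigl[\gamma^\sigma\mathsf{Up}_\sigma(s_\sigma)-\mathsf{Lo}_\sigma(s_\sigma)\bigr]+2\,\mathbb E[Q]+6\zeta.$$

We bound the expression inside the first expectation in three cases.

- If $s_\sigma\notin K$, it is at most $G_0(s_\sigma)$. The learner's behaviour during the episode is a strategy, so this case contributes at most $w_K(\hat s)<\varepsilon/2$ in expectation.
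- If $\sigma=H$, it is at most $\gamma^H\le\zeta$.
- Otherwise $Q\ge1$, and the expression is at most $Q$.

The episode is executed only if $G(\hat s)\ge\varepsilon-\zeta$. Hence $3\,\mathbb E[Q]\ge\varepsilon/2-8\zeta=3\varepsilon/10$. ∎

Lemma 5.4 does not assume that batches are accurate. Accuracy is needed only to bound the total progress.

**Lemma 5.5.** *If all batches are accurate, the total progress of the stage is at most $6kM$.*

*Proof.* Fix an action $a$ and one of the two pairs $(f,\alpha)$. Let $b_i$ be the value of $\alpha\Gamma_af$ at the $i$-th use of $a$ in the stage, and put $b_i=1$ for $i\le0$. This sequence is non-increasing and lies in $[0,1]$.

We claim that $f(s_t)\le b_{i-2m}+\xi$ at the $i$-th use. This is trivial if no batch has been completed. Otherwise, the last completed batch began at some use $j\ge i-2m$. Since $f$ never increases, the entries of that batch are bounded by the values of $f$ at use $j$. By the second inequality of (4), the update made $\mathsf{Up}(a)$, respectively $1-\mathsf{Lo}(a)$, at most $b_j+\xi$. The claim follows because

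$$\mathsf{Up}(s_t)\le\mathsf{Up}(a_t)\quad\text{and}\quad\mathsf{Lo}(s_t)\ge\mathsf{Lo}(a_t).\tag{6}$$

Thus $\rho_t\le b_{i-2m}-b_i$, and these terms sum to at most $2m$ over all uses of $a$.

A state of $K$ has at most $1/q$ actions. For each of the two functions, its terms $d_t$ sum to at most $1$. It ends at most $M$ episodes before it is admitted. Its total contribution is therefore at most $2(2m/q+1)+M\le6M$. ∎

**Theorem 5.6.** *On every MDP with limited information, Algorithm 2 returns a wrong answer with probability at most $\delta/2$. If $k^*=k^*(\varepsilon/2)$ is finite, then with probability at least $1-\delta$ it returns a correct answer within*

$$O\!\left(\frac{(k^*)^3}{q^4\varepsilon^3}\Bigl(k^*\log\frac1q+\log\frac1{\varepsilon\delta}\Bigr)\right)$$

*episodes. In that case it stores a constant number of values for each action of $O(k^*)$ states, and one counter for each of their successors. Each value has $O(k^*\log\frac1q+\log\frac1{\varepsilon\delta})$ bits.*

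*Proof.* The first claim follows from Lemmas 5.1 and 5.2.

Let $K$ be a smallest $\varepsilon/2$-certificate, and consider the first stage with $k\ge k^*$, so that $k<2k^*$. If this stage is reached, it can end without an answer in two ways.

First, it may execute $N$ episodes. Apply Lemma A.1(a) to $X=Q/6$, using Lemmas 5.4 and 5.5. The probability that this happens while all batches are accurate is at most

$$\exp(kM-\varepsilon N/120)\le\exp(-kM).$$

Second, it may admit $n$ states. At least $249k$ of them lie outside $K$, so at least $249kM$ episodes belong to $\mathsf{Exit}(K)$. Each episode does so with conditional probability at most $\varepsilon/2$. Since $\varepsilon N\le241kM$, Lemma A.1(b) bounds the probability of this case by

$$\exp(\varepsilon N-249kM)\le\exp(-kM).$$

As $M\ge\ln(8/\delta)$, the total failure probability is at most $\delta/2+\delta/8+\delta/8<\delta$.

Finally, $\ln H=O(k\log\frac1q+\log\frac1\varepsilon)$. Substituting into $N=Jm/q$ and summing over the geometrically growing stages gives the episode bound. The storage bound follows from $|C|\le n$ and the rounding to multiples of $\xi$. ∎

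If every strategy reaches $T\cup Z$ within expected time $\bar H$, then the expected number of steps in these stages is at most $\bar H$ times the episode bound. The algorithm need not know $\bar H$. For comparison, the update delay of [4] is at least $q^{-2|S|}$. That algorithm therefore needs at least this many episodes whenever $\hat s$ cannot be revisited.

**Remark 5.7.** Theorem 5.6 also holds for finite turn-based stochastic games, with the supremum in Definition 2.1 taken over the strategies of both players. In states of the minimiser, define both state bounds as minima, and play an action minimising $\mathsf{Lo}$. Then (6) still holds, so Lemmas 5.3–5.5 are unchanged. In Lemma 5.2, pair an optimal memoryless strategy of the maximiser for the undiscounted game on $C$ with one of the minimiser for the discounted game. Such strategies exist [25]. This gives a model-free counterpart of the PAC algorithm of [1].

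## 6 Conclusion and Future Work

Whenever a small set of states certifies the answer, learning finds the answer in few episodes, however large the rest of the MDP is and however slowly it mixes. With complete information, the existing BRTDP sampling rule already achieves this. With limited information, a different safety margin reduces the number of episodes from exponential in the whole state space to polynomial in the certificate, without learning transition probabilities.

Two quantitative questions remain open. We do not know whether an efficient scheduler can improve the square in Corollary 3.6 to a nearly linear bound. The exponents and constants of Theorem 5.6 are also too large for direct practical use, and we do not know the optimal exponents for model-free algorithms.

## References

1. P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV 2019.
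2. B. Bonet, H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. ICAPS 2003.
3. R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
4. T. Brázdil, K. Chatterjee, M. Chmelik, V. Forejt, J. Křetínský, M. Kwiatkowska, T. Meggendorfer, D. Parker, M. Ujma. Learning algorithms for verification of Markov decision processes. TheoretiCS, 2025. arXiv:2403.09184.
5. L. Buşoniu, R. Munos. Optimistic planning for Markov decision processes. AISTATS 2012.
6. L.-C. Chang, S. Bansal. Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.
7. K. Chatterjee. Robustness of structurally equivalent concurrent parity games. FoSSaCS 2012.
8. Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS 2019.
9. J. Fu, U. Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. RSS 2014.
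10. F. Funke, S. Jantsch, C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS 2020.
11. S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. Theoretical Computer Science, 2018.
12. C. Kollman, K. Baggerly, D. Cox, R. Picard. Adaptive importance sampling on discrete Markov chains. Annals of Applied Probability, 1999.
13. J. Křetínský, T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. LMCS, 2020.
14. K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.
15. G. Lawler, M. Bramson, D. Griffeath. Internal diffusion limited aggregation. Annals of Probability, 1992.
16. Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS 2021.
17. H. B. McMahan, M. Likhachev, G. Gordon. Bounded real-time dynamic programming. ICML 2005.
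18. T. Meggendorfer, M. Weininger, P. Wienhöft. What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424.
19. E. Solan. Continuity of the value of competitive Markov decision processes. Journal of Theoretical Probability, 2003.
20. A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. ICML 2006.
21. J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. ICML 2024.
22. Y. Wang, S. Zou. Online robust reinforcement learning with model uncertainty. NeurIPS 2021.
23. Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT 2022.
24. M. Puterman. *Markov Decision Processes.* Wiley, 1994.
25. J. Filar, K. Vrieze. *Competitive Markov Decision Processes.* Springer, 1996.

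## A Auxiliary Statements

**Lemma A.1.** *Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $b>0$.*

*(a) Suppose $I_i\in\{0,1\}$ is $\mathcal F_{i-1}$-measurable and $\mathbb E[X_i\mid\mathcal F_{i-1}]\ge bI_i$. Then $b\,\mathbb E[\sum_iI_i]\le\mathbb E[\sum_iX_i]$, and*

$$\Pr\Bigl[\sum_iI_i\ge N\ \text{ and }\ \sum_iX_i\le\Phi\Bigr]\le\exp(\Phi-bN/2).$$

*(b) If $\mathbb E[X_i\mid\mathcal F_{i-1}]\le b$, then $\Pr[\sum_{i\le N}X_i\ge x]\le\exp(2bN-x)$.*

In our applications, $I_i$ indicates that episode $i$ is executed and, in Theorem 3.4, that $H_i\ge H$. We set $X_i=0$ for episodes that are not executed.

*Proof.* The first claim follows by summing expectations. On $[0,1]$ we have $\exp(-x)\le1-x/2$ and $\exp(x)\le1+2x$. Hence

$$\exp\Bigl(\sum_{i\le j}\bigl(\tfrac b2I_i-X_i\bigr)\Bigr)\qquad\text{and}\qquad\exp\Bigl(\sum_{i\le j}(X_i-2b)\Bigr)$$

are supermartingales in cases (a) and (b), respectively. By Ville's inequality, a non-negative supermartingale starting at $1$ ever reaches a level $c$ with probability at most $1/c$. This gives both tail bounds. ∎
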